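\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}

\title{Regular Language Distance and Hashing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Jaccard distance compares two regular languages through their strings of
length at most $n$. This paper shows how to hash for that distance without
listing the strings. Given a random seed and one language, the algorithm picks
an almost uniform string from the language. Two languages, processed separately
with the same seed, receive different strings with probability equal to their
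Jaccard distance, up to an additive error $\varepsilon$.

For a fixed $\varepsilon$ and a fixed alphabet, the time is almost linear in
$mn$ for a deterministic automaton with $m$ states. It is
$m^{O(1)}n^{O(\sqrt{\log n})}$ for a regular expression, nondeterministic
automaton or context-free grammar of size $m$. This yields constant-size
signatures, and approximate similarity search in time sublinear in the number
of languages stored.

The proof rests on an unbiased way to sparsify distributions that nearly
preserves Hellinger distance. It applies to every distribution given by
next-symbol probabilities. In particular, it rounds $\mathbb{R}^d$ to nearby
integer points using $d^{1+o(1)}$ operations on real numbers, and separates $x$
from $y$ with probability at most $4\|x-y\|_2$.
\end{abstract}

\section{Introduction}

This paper is about finding similar languages in a large collection. Parker,
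Yancey and Yancey \cite{PYY} developed Jaccard distances between regular
languages because large collections of regular expressions have to be indexed
and managed. A distance alone does not provide an index, since it is evaluated
one pair at a time. For explicit finite sets the missing piece is Broder's
MinHash \cite{Broder}. One orders the universe at random and represents each set
by its first element. Two sets then have different representatives with
probability equal to their Jaccard distance.

A language can have exponentially many strings of length at most $n$, so its
first element cannot be found by inspection. The obvious remedy is to generate
a uniform string one symbol at a time, with a MinHash step for each symbol.
That remedy fails. Small chances of disagreement accumulate along the string,
and two languages at distance near $0$ can receive different strings with
probability near $1$ (Proposition~\ref{prop:naive}).

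The main result, Theorem~\ref{thm:main}, is a hash that (1) returns an almost
uniform member of the language, (2) has the collision probability of MinHash up
to an additive $\varepsilon$, however differently the two languages are
described, and (3) is computed from a deterministic automaton in polynomial time
for each fixed $\varepsilon$. For regular expressions, nondeterministic automata
and context-free grammars, the time is polynomial in the size of the description
and quasi-polynomial in $n$.

The method postpones every hard choice until the end. For each block of
positions we keep a short weighted list of candidate strings. Candidates enter
and leave a list with weight zero, so the list varies continuously with the
distribution being sampled. We measure this variation by squared Hellinger
distance, for which joining two blocks loses nothing. Shortening a list to $K$
entries loses only a factor $1+O(1/\log^2K)$, and the loss is paid once for each
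of about $\log n$ levels of blocks.

Section~\ref{sec:background} reviews earlier work and fixes notation, and
Table~\ref{tab:times} collects the running times. Section~\ref{sec:hashes}
treats hashing for finite sets, shows why the symbol-by-symbol method fails, and
states the main theorems. Section~\ref{sec:sparse} constructs the sparsifier and
proves them. Section~\ref{sec:uses} applies the results to indexing and to
rounding, and Section~\ref{sec:conclusion} lists what remains open.

\section{Background}\label{sec:background}

\subsection{Related Work}

Chan, Garofalakis and Rastogi \cite{CGR} index regular expressions in a tree in
order to match a string against many of them. Cui {\it et al} \cite{Cui} compare
languages through information rates. Parker, Yancey and Yancey \cite{PYY} study
the distance $J_n$ used here and prove that its Ces\`aro averages converge.
Fisman and Meirom \cite{FM} survey these distances and add one based on edits.
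None of these works gives a hash or a short signature for Jaccard distance.

Arenas {\it et al} \cite{ACJR} approximate in polynomial time the number of
strings of a given length accepted by a nondeterministic automaton. Meel and de
Colnet \cite{MdC} do the same for context-free grammars. With these algorithms
one can sample from a language, and so estimate $J_n$ when both languages are at
hand. They do not make separate runs on similar languages return the same
string. We use them as subroutines.

The weighted form of MinHash is known as correlated sampling
\cite{KT,Holenstein}. For explicit distributions at total variation distance $V$
it disagrees with probability at most $2V/(1+V)$, and Bavarian {\it et al}
\cite{Bavarian} prove this optimal in the worst case. We use the version with
exponential clocks analyzed by Moulton and Jiang \cite{MJ}. Daliri, Musco and
Suresh \cite{DMS} apply it to language models one symbol at a time. For
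distributions given by arbitrary circuits, Bun {\it et al} \cite{Bun} tie
efficient correlated sampling to cryptographic assumptions.

Two earlier methods handle implicitly described sets. Pavan {\it et al}
\cite{Pavan} minimize affine hash functions over the solutions of a DNF formula.
The same task is NP-hard for deterministic automata, because the strings with at
most $t$ ones already give the syndrome decoding problem \cite{BMT}. Linear
sketches of tensors \cite{Ahle,MS} can be applied to the indicator vector of a
deterministic or unambiguous automaton, and yield numerical signatures with
polynomial dependence on $1/\varepsilon$. They do not produce a member of the
language, and on an ambiguous automaton they count runs instead of strings.

The closest work in method concerns parallel repetition. Raz \cite{Raz} and
Barak {\it et al} \cite{Barak} use weights that vanish smoothly, together with
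the behavior of Hellinger distance under products. Kindler {\it et al}
\cite{KORW} obtain from Raz's idea a rounding of $\mathbb{R}^d$ that separates
$x$ from $y$ with probability $O(\|x-y\|_2)$. Their procedure takes exponential
time. Hopkins {\it et al} \cite{Hopkins} identify the lack of an efficient
construction as an obstacle in replicable statistics.

We borrow both of these ideas. We also borrow the threshold at the $(K+1)$st
arrival from priority sampling \cite{DLT}, and the tree of weighted lists from
divide-and-conquer Monte Carlo \cite{Lindsten}. The new step is
Theorem~\ref{thm:sparse}, which shows that lists can be kept short at almost no
cost in Hellinger distance.

\subsection{Definitions and Notation}

\begin{table}
\centering
\begin{tabular}{|l|l|}
\hline
DFA with $m$ states & $(mn)^{1+o(1)}$ time\\ \hline
NFA, regular expression or CFG of size $m$ &
  $m^{O(1)}n^{O(\sqrt{\log n})}$ time\\ \hline
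Source with $m$ states & $m\,n^{1+o(1)}$ real operations\\ \hline
Arbitrary source & $n^{O(\sqrt{\log n})}$ queries and real operations\\ \hline
\end{tabular}
\caption{\label{tab:times}The cost of one hash value, for a fixed alphabet and
a fixed additive error.}
\end{table}

The finite alphabet $\Sigma$ is fixed, and implied constants may depend on it.
We write $\log$ for the logarithm in base $2$ and $\ln$ for the natural
logarithm. DFA, NFA and CFG stand for deterministic finite automaton,
nondeterministic finite automaton and context-free grammar.

The \textit{Jaccard distance} between finite sets is
$J(A,B)=|A\triangle B|/|A\cup B|$. Following \cite{PYY}, let $W_{\le n}(L)$ be
the set of strings in $L$ of length at most $n$, and put
\[
J_n(L_1,L_2)=J\bigl(W_{\le n}(L_1),W_{\le n}(L_2)\bigr).
\]
We assume that these sets are nonempty. An empty set can be detected in
polynomial time and hashed to a special symbol.

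For distributions $p$ and $q$ on a finite set, the \textit{total variation
distance} $V$ and the \textit{Hellinger distance} $H$ are given by
\[
V(p,q)=1-\sum_x\min(p(x),q(x)),\qquad H^2(p,q)=1-\sum_x\sqrt{p(x)q(x)}.
\]
Both $V$ and $H$ are metrics, $H^2$ is jointly convex, and
$H^2\le V\le\sqrt2H$. Suppose $p$ and $q$ are distributions on pairs $(v,v')$,
with first marginals $p_*,q_*$ and conditional distributions $p_v,q_v$.
Expanding the definition gives the chain rule
\begin{equation}\label{eq:chain}
H^2(p,q)=H^2(p_*,q_*)+\sum_v\sqrt{p_*(v)q_*(v)}\;H^2(p_v,q_v),
\end{equation}
where the sum is over the common support of $p_*$ and $q_*$.

A \textit{source} is a distribution on $\Sigma^n$. A \textit{query} names a
prefix of positive probability and returns the distribution of the next symbol.
A source \textit{has $m$ states} if it comes with a deterministic machine, with
at most $m$ states at each position, whose state after a prefix determines that
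distribution. A product distribution has one state. The uniform distribution on
the strings of length $n$ accepted by an $m$-state DFA has $m$ states.

A \textit{real operation} is an arithmetic operation, logarithm, comparison, or
elementary operation on symbols. Until Section~\ref{sec:proofmain}, shared
randomness consists of tables of independent real numbers indexed by strings,
and a look-up costs the length of its key.

\section{Jaccard Hashes}\label{sec:hashes}

We want to select a string from each language so that similar languages tend to
select the same string. We begin with sets that are small enough to list.

\subsection{Hashing Finite Sets}

\begin{definition}[Race]
Let $X$ be a finite set and let $(e_x)_{x\in X}$ be independent exponential
variables of mean $1$. For a nonzero vector $a$ of nonnegative weights, the
\textit{winner} $R(a)$ is the $x$ that minimizes $e_x/a_x$.
\end{definition}

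The winner is $x$ with probability $a_x/\sum_ya_y$, and it does not change when
$a$ is rescaled. The next lemma is known \cite{MJ}.

\begin{lemma}\label{lem:race}
For two weight vectors $a$ and $b$,
\[
\Pr[R(a)\ne R(b)]\le\frac{\|a-b\|_1}{\sum_x\max(a_x,b_x)},
\]
with equality if $a$ and $b$ agree on their common support. For distributions at
total variation distance $V$, the right side is $2V/(1+V)$.
\end{lemma}

\begin{proof}
A point $x$ of the common support wins both races when
$e_y>e_x\max(a_y/a_x,b_y/b_x)$ for every $y\ne x$. This has probability
\[
\frac1{\sum_y\max(a_y/a_x,b_y/b_x)}\ge
\frac{\min(a_x,b_x)}{\sum_y\max(a_y,b_y)},
\]
with equality if $a_x=b_x$. Now sum over $x$.
\end{proof}

\subsection{Hashing Symbol by Symbol}

A \textit{symbol-by-symbol hash} draws a uniform string from left to right. Each
symbol is drawn from its correct conditional distribution, using shared
randomness independent of that used at earlier positions. No such hash respects
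Jaccard distance, whatever coupling it uses for a single symbol.

\begin{proposition}\label{prop:naive}
For every integer $k\ge2$ there are finite binary languages $L_1,L_2$, with DFAs
of size $k^{O(1)}$, such that $J(L_1,L_2)\le1/k$ and every symbol-by-symbol hash
agrees on them with probability at most $1/k+e^{-k/4}$.
\end{proposition}

\begin{proof}
Read a binary string $u$ as a walk with steps $\pm1$ that starts at $0$ and
freezes on reaching $\pm k^3$. Let $\sigma(u)$ be its final position. Let $x$
range over strings of length $k^5$, and $y$ over binary numerals of length
$\lceil\log(2k^4)\rceil$. Put
\[
L_1=\{xy:y<k^4\},\qquad L_2=\{xy:y<k^4+\sigma(x)\}.
\]
Both have DFAs of polynomial size, and $J(L_1,L_2)\le k^3/k^4$.

The frozen walk is a martingale. Hence $L_2$ has $2^{k^5-|u|}(k^4+\sigma(u))$
strings with prefix $u$ when $|u|\le k^5$. Before the walk freezes, the next bit
of $x$ is fair in $L_1$, while in $L_2$ its probability differs from $1/2$ by at
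least $1/(4k^4)$. So the hashes agree on all of $x$ without freezing with
probability at most $(1-1/(4k^4))^{k^5}\le e^{-k/4}$. By Kolmogorov's
inequality, the walk drawn from $L_1$ freezes with probability at most
$k^5/k^6$.
\end{proof}

\subsection{Hashing Regular Languages}

For $n\ge2$ and $0<\varepsilon\le1$, put
\[
Q=2^{\sqrt{\log n}/\varepsilon}.
\]
This is $n^{o(1)}$ for fixed $\varepsilon$, and it is at most $n$ whenever
$\varepsilon\ge1/\sqrt{\log n}$.

\begin{theorem}\label{thm:main}
Let $0<\delta\le1/2$. There is a randomized algorithm that takes a description
of a language $L$ and a seed of $nQ^{O(1)}\log(1/\delta)$ random bits, and
returns a string $M(L)\in W_{\le n}(L)$. The distribution of $M(L)$ is within
total variation distance $\delta$ of uniform. For any two descriptions,
processed separately with the same seed,
\[
\Bigl|\,\Pr[M(L_1)\ne M(L_2)]-J_n(L_1,L_2)\,\Bigr|
\le\varepsilon\sqrt{J_n(L_1,L_2)}+\delta .
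\]
The running time is
\begin{enumerate}
\item $m\,n\,Q^{O(1)}\log^{O(1)}(m/\delta)$ for a DFA with $m$ states;
\item $(m/\delta)^{O(1)}Q^{O(\log n)}$ for an NFA, regular expression or CFG of
size $m$.
\end{enumerate}
\end{theorem}

The two descriptions may be of different kinds, and the seed does not depend on
their sizes. In the second case the algorithm also uses private coins, which are
included in the probabilities. The proof is deferred to
Section~\ref{sec:proofmain}. Its core is the following statement about sources.

\begin{theorem}\label{thm:source}
There is an algorithm, using shared random tables, that maps each source $p$ on
$\Sigma^n$ to a string $M(p)$ with distribution exactly $p$. It has the
following properties.
\begin{enumerate}
\item For all sources $p$ and $q$,
\[
\Pr[M(p)\ne M(q)]\le\frac{2V(p,q)}{1+V(p,q)}+\varepsilon H(p,q).
\]
\item If $p$ and $q$ are uniform on sets $A$ and $B$, then
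\[
\bigl|\Pr[M(p)\ne M(q)]-J(A,B)\bigr|\le\varepsilon\sqrt{J(A,B)}.
\]
\item It uses $Q^{O(\log n)}$ queries and real operations. For a source with $m$
states, the same string can be computed with $m\,n\,Q^{O(1)}$ real operations.
\end{enumerate}
\end{theorem}

The first term in part 1 is the worst-case optimum for correlated sampling with
unlimited computation \cite{Bavarian}.

\section{Sparsification}\label{sec:sparse}

In this section we replace a source by a random distribution with small support,
on which a single race can be run. We first do this for an explicit distribution
and then recurse over blocks of positions.

\subsection{The Smooth Sparsifier}

Fix an integer $w\ge4$, and put $K=2^{13w}$ and $\Lambda=e^{26/w^2}$. Define
\[
\theta(t)=
\begin{cases}
t & 0\le t\le w,\\
2w-t & w\le t\le 2w-1,\\
e^{-(t-2w+1)/2} & t\ge 2w-1,
\end{cases}
\qquad
\varphi(u)=
\begin{cases}
\theta(\ln(1/u))^2/u & 0<u<1,\\
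0 & 1\le u\le\infty.
\end{cases}
\]

\begin{definition}[Smooth Sparsifier]
Let $X$ be a finite set. Independently for each $x\in X$, let
$s_{x,1}<\dots<s_{x,K+1}$ be the first points of a Poisson process of rate $1$.
Given a distribution $p$ on $X$, the \textit{arrival} $(x,j)$ has \textit{time}
$s_{x,j}/p(x)$ and \textit{mark} $x$. Let $t_1\le\dots\le t_{K+1}$ be the
smallest times and $x_1,\dots,x_{K+1}$ their marks. For $i\le K$ put
\[
u_i=\frac{t_i}{t_{K+1}},\qquad
\pi_i=\frac{\varphi(u_i)}{\varphi(u_1)+\dots+\varphi(u_K)}.
\]
The distribution $S(p)$ gives to $x$ the sum of the $\pi_i$ with $x_i=x$.
\end{definition}

To see why $\varphi$ has this shape, suppose $p(x)$ grows by one percent. The
times marked $x$ shrink by one percent. With weights $1/u$, their weights would
grow by exactly one percent, and the change in $p$ would not be amplified. The
factor $\theta^2$ cuts off the weights $1/u$ so slowly that this remains almost
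true. The amplification is measured by
$\kappa(u)=-u\varphi'(u)/\varphi(u)$, which is defined at all but two points of
$(0,1)$.

\begin{lemma}\label{lem:phi}
Let $u$ be uniform on $(0,1)$ and let $\mu=\E\varphi(u)$.
\begin{enumerate}
\item The function $\sqrt\varphi$ is $K$-Lipschitz on $(0,\infty)$, and
$(1-u)^2\le\varphi(u)\le e^{3w}$.
\item $\E\bigl[\varphi(u)\bigl(\kappa(u)^2+(\kappa(u)-1)^2\bigr)\bigr]
\le(1+24/w^2)\mu$.
\item If $Y$ is the mean of $K-1$ independent copies of $\varphi(u)$, then
$\E[\mu/Y]\le1+1/w^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $t=\ln(1/u)$, so that $\varphi(u)=\theta(t)^2e^t$.

(1) For $t\ge2w-1$ the function $\varphi$ is constant and equals $e^{2w-1}$. For
$t<2w-1$ we have $\varphi\le w^2e^{2w}\le e^{3w}$, and the derivative of
$\sqrt\varphi$ in $u$ has size $|\theta'+\theta/2|e^{3t/2}\le e^{4w}\le K$.
Finally, $\varphi\ge t^2\ge(1-u)^2$ for $t\le w$, and $\varphi\ge1$ for
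$t\ge w$.

(2) We have $\kappa=1+2\theta'/\theta$, and the measure $\varphi(u)\,du$ becomes
$\theta(t)^2dt$. Direct integration over $[0,\infty)$ gives
\[
\mu=\int\theta^2\ge\tfrac23w^3,\qquad\int\theta\theta'=0,\qquad
\int(\theta')^2\le2w.
\]
The expectation in question is
$\int(\theta^2+4\theta\theta'+8(\theta')^2)\le\mu+16w\le(1+24/w^2)\mu$.

(3) By part 1, the mean of five copies of $\varphi(u)$ is at least $z^2/5$,
where $z$ is the largest of five independent uniform variables. The inverse
square of that mean therefore has expectation at most
$25\int_0^1z^{-4}\,5z^4\,dz=125$. Since $Y$ is the average of all the five-term
means, convexity gives $\E Y^{-2}\le125$. By the Cauchy--Schwarz inequality,
\[
\E[\mu/Y]=1+\E\bigl[(\mu-Y)/Y\bigr]
\le1+\sqrt{\frac{125\,e^{6w}}{K-1}}\le1+\frac1{w^2}.
\]
The last step uses $125w^4\le2^{4w}$ and $e^6<2^{8.7}$.
\end{proof}

\begin{theorem}\label{thm:sparse}
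The distribution $S(p)$ is supported on at most $K$ points of the support of
$p$, and $\E S(p)=p$. For all distributions $p$ and $q$, sparsified with the same
Poisson points,
\[
\E H^2(S(p),S(q))\le\Lambda\,H^2(p,q).
\]
\end{theorem}

\begin{proof}
We use two standard facts about Poisson processes \cite{Kingman}. First,
$t_1,\dots,t_{K+1}$ are the first points of a process of rate $1$, and their
marks are independent samples from $p$, independent of the times. Second,
$u_1,\dots,u_K$ are distributed as $K$ independent uniform variables put in
increasing order. The first fact gives $\E S(p)=p$. The claim about the support
is immediate.

For the inequality, assume $p\ne q$ and restrict $X$ to the union of their
supports. Let $\alpha\in(0,\pi/2]$ be the angle between the unit vectors
$\sqrt p$ and $\sqrt q$, so that $H^2(p,q)=1-\cos\alpha$. Join them by the arc
\[
\sqrt{p_r}=\frac{\sin(\alpha-r)\sqrt p+\sin(r)\sqrt q}{\sin\alpha},
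\qquad0\le r\le\alpha.
\]
For $0<r<\alpha$ put $g(x)=\frac{d}{dr}\ln p_r(x)$. The arc has unit speed, so
\begin{equation}\label{eq:score}
\sum_xp_r(x)g(x)=0,\qquad\sum_xp_r(x)g(x)^2=4.
\end{equation}

Let $v(r)$ be the unit vector, indexed by arrivals $(x,j)$, whose entries are
the square roots of the weights $\pi_i$ computed from $p_r$. Arrivals outside
the first $K$ have entry $0$. We claim that almost surely $v$ is defined and
Lipschitz on all of $[0,\alpha]$. The reciprocal times $p_r(x)/s_{x,j}$ are
smooth in $r$, so $1/t_{K+1}$ is Lipschitz, and it is positive. Before
normalization, the entry of an arrival with time $t$ is
$\sqrt{\varphi(t/t_{K+1})}$. This is Lipschitz in $r$, by Lemma~\ref{lem:phi}
and because $\varphi$ vanishes on $[1,\infty]$. The normalizing sum can vanish
only if $t_1=\dots=t_{K+1}$. In that case three Poisson points with distinct
marks $x,y,z$ form a vector proportional to $(p_r(x),p_r(y),p_r(z))$. As $r$
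varies, such vectors fill a set of measure zero in $\mathbb{R}^3$. This proves
the claim.

Now fix $r\in(0,\alpha)$. Almost surely the times are distinct and $\kappa$ is
defined at every $u_i$. Write $\kappa_i=\kappa(u_i)$, $g_i=g(x_i)$ and
$g_*=g(x_{K+1})$. Since $\frac d{dr}\ln u_i=g_*-g_i$, we have
\[
y_i:=\frac d{dr}\ln\varphi(u_i)=\kappa_i(g_i-g_*).
\]
The quantity $4\|v'(r)\|^2=\sum_i\pi_i(\frac d{dr}\ln\pi_i)^2$ is the variance
of the $y_i$ under the weights $\pi_i$. A variance is at most the second moment
about any point. Choosing the point $-g_*$ gives
\[
4\|v'(r)\|^2\le\sum_{i=1}^K\pi_i\bigl(\kappa_ig_i-(\kappa_i-1)g_*\bigr)^2.
\]
Average over the marks using \eqref{eq:score}. The cross terms vanish, so
\[
\E\|v'(r)\|^2\le\E\sum_{i=1}^K\pi_i\bigl(\kappa_i^2+(\kappa_i-1)^2\bigr).
\]
The right side is symmetric in the $u_i$, so we may take them to be independent
and uniform. Removing $\varphi(u_i)$ from the denominator of $\pi_i$ increases
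the $i$th term and makes its numerator and denominator independent. By
Lemma~\ref{lem:phi},
\[
\E\|v'(r)\|^2\le\frac K{K-1}\Bigl(1+\frac{24}{w^2}\Bigr)
\Bigl(1+\frac1{w^2}\Bigr)\le\Lambda.
\]

Let $\beta$ be the angle between $\sqrt{S(p)}$ and $\sqrt{S(q)}$. By
Cauchy--Schwarz, merging arrivals with the same mark can only increase the inner
product. So $\beta$ is at most the angle between $v(0)$ and $v(\alpha)$, which
is at most the length of the path $v$. Hence
\[
\E\beta^2\le\alpha\int_0^\alpha\E\|v'(r)\|^2\,dr\le\Lambda\alpha^2.
\]
The function $G(z)=1-\cos\sqrt z$ is increasing and concave on $[0,\pi^2]$, with
$G(0)=0$. Therefore
\[
\E H^2(S(p),S(q))=\E G(\beta^2)\le G(\E\beta^2)
\le\max\Bigl(1,\frac{\E\beta^2}{\alpha^2}\Bigr)G(\alpha^2)
\le\Lambda H^2(p,q).\qedhere
\]
\end{proof}

\subsection{Sparsifying a Source}

By appending fixed symbols we may assume that $n=2^\ell$. A \textit{block} of
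level $j$ is a set of positions $\{i2^j+1,\dots,(i+1)2^j\}$. Give each block $I$
its own independent sparsifier $S_I$ on the set $\Sigma^{|I|}$.

Suppose $u$ is a proper prefix of positive probability whose length is a
multiple of $2^j$. Let $p_u^j$ be the conditional distribution of the next $2^j$
symbols.

\begin{definition}[Sparse Source]\label{def:tree}
Let $I$ be the block of level $j$ that follows $u$. Define
$\hat p_u^{\,j}=S_I(c_u^j)$, where $c_u^0=p_u^0$ and, for $j\ge1$ and
$|v|=|v'|=2^{j-1}$,
\[
c_u^j(vv')=\hat p_u^{\,j-1}(v)\;\hat p_{uv}^{\,j-1}(v').
\]
The product is $0$ when its first factor is $0$. Write $\hat p$ for
$\hat p_u^{\,\ell}$ with $u$ empty.
\end{definition}

The same sparsifier $S_I$ serves every prefix $u$. This is what will allow
prefixes leading to the same state to share their work.

\begin{lemma}\label{lem:tree}
For all sources $p$ and $q$ we have $\E\hat p=p$ and
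$\E H^2(\hat p,\hat q)\le\Lambda^{\ell+1}H^2(p,q)$.
\end{lemma}

\begin{proof}
We prove by induction on $j$ that, whenever the terms are defined,
\[
\E\hat p_u^{\,j}=p_u^j,\qquad
\E H^2(\hat p_u^{\,j},\hat q_u^{\,j})\le\Lambda^{j+1}H^2(p_u^j,q_u^j).
\]
For $j=0$ this is Theorem~\ref{thm:sparse}. Let $j\ge1$. For fixed $v$, the two
factors of $c_u^j(vv')$ use sparsifiers from different halves of $I$. They are
therefore independent, and $\E c_u^j=p_u^j$.

Let $d_u^j$ be the corresponding product for $q$. By \eqref{eq:chain} and the
same independence,
\[
\E H^2(c_u^j,d_u^j)=\E H^2(\hat p_u^{\,j-1},\hat q_u^{\,j-1})
+\sum_v\E\sqrt{\hat p_u^{\,j-1}(v)\,\hat q_u^{\,j-1}(v)}\;\;
\E H^2(\hat p_{uv}^{\,j-1},\hat q_{uv}^{\,j-1}).
\]
By Cauchy--Schwarz and unbiasedness, the expected square root is at most
$(p_u^{j-1}(v)\,q_u^{j-1}(v))^{1/2}$. The induction hypothesis and
\eqref{eq:chain} now bound the right side by $\Lambda^jH^2(p_u^j,q_u^j)$. Since
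$S_I$ is independent of $c_u^j$ and $d_u^j$, Theorem~\ref{thm:sparse} completes
the step.
\end{proof}

\subsection{Proof of Theorem \ref{thm:source}}

Put
\[
\eta=\varepsilon^2/25,\qquad
w=\Bigl\lceil\sqrt{52(\ell+1)/\eta}\,\Bigr\rceil,\qquad
N=\lceil1/\eta\rceil.
\]
Then $\Lambda^{\ell+1}\le e^{\eta/2}\le1+\eta$ and $N\le K=Q^{O(1)}$. Let
$\bar p$ be the average of $N$ copies of $\hat p$ built from independent tables.
Using a race independent of those tables, define
\[
M(p)=R(\bar p).
\]
The distribution of $M(p)$ is $\E\bar p=p$. By Lemma~\ref{lem:tree} and
convexity, $\E H^2(\bar p,\bar q)\le(1+\eta)H^2(p,q)$.

Because the factor $1+\eta$ is close to $1$, the two sources must reweight each
common string by almost the same amount. Let $a_x=\bar p(x)/p(x)$ and
$b_x=\bar q(x)/q(x)$, each taken to be $0$ outside the support of its source. On
the respective supports these have mean $1$. Thus
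\[
\sum_x\sqrt{p(x)q(x)}\;\E\bigl(\sqrt{a_x}-\sqrt{b_x}\bigr)^2
=2\E H^2(\bar p,\bar q)-2H^2(p,q)\le2\eta H^2(p,q).
\]
The same sum with $\sqrt{a_x}+\sqrt{b_x}$ in place of the difference is at most
$4$. By Cauchy--Schwarz,
\begin{equation}\label{eq:key}
\sum_x\sqrt{p(x)q(x)}\;\E|a_x-b_x|\le\sqrt{8\eta}\,H(p,q).
\end{equation}

(1) We have $\min(\bar p(x),\bar q(x))\ge\min(p(x),q(x))\min(a_x,b_x)$. On the
common support, $\E\min(a_x,b_x)=1-\frac12\E|a_x-b_x|$. So \eqref{eq:key} gives
\[
\E V(\bar p,\bar q)\le V(p,q)+\sqrt{2\eta}\,H(p,q).
\]
The function $2V/(1+V)$ is increasing, concave and $2$-Lipschitz on
$[0,\infty)$. Part 1 follows from Lemma~\ref{lem:race}, Jensen's inequality and
$\sqrt{8\eta}\le\varepsilon$.

(2) Assume $|A|\le|B|$ and write $J=J(A,B)$. Here $a=|A|\bar p$ and
$b=|B|\bar q$, so the two hashes are $R(a)$ and $R(b)$. Also
\[
H^2(p,q)=1-\frac{|A\cap B|}{\sqrt{|A||B|}}\le J.
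\]
Let $b'$ equal $a$ on $A\cap B$ and equal $b$ elsewhere. By \eqref{eq:key},
$\E\|b-b'\|_1\le|B|\sqrt{8\eta J}$. Put
\[
Z_A=\sum_{x\in A\setminus B}a_x,\qquad Z_B=\sum_{x\in B\setminus A}b_x,\qquad
D=\frac{Z_A+Z_B}{|A|+Z_B}\in[0,1].
\]
Condition on $a$ and $b$. If $b'\ne0$, then Lemma~\ref{lem:race} says that
$R(a)\ne R(b')$ with probability exactly $D$, and that $R(b)\ne R(b')$ with
probability at most $\|b-b'\|_1/|B|$. Hence
\begin{equation}\label{eq:D}
\bigl|\Pr[R(a)\ne R(b)\mid a,b]-D\bigr|\le\|b-b'\|_1/|B|.
\end{equation}
This also holds when $b'=0$, since the right side is then $1$.

It remains to compare $D$ with $J$. We have $\E Z_A=|A\setminus B|$ and
$\E Z_B=|B\setminus A|$, and therefore
\[
(D-J)\,|A\cup B|=(Z_A-\E Z_A)+(1-D)(Z_B-\E Z_B).
\]
The variable $Z_A/|A|$ is the mean of $N$ independent, identically distributed
variables in $[0,1]$. So the variance of $Z_A$ is at most
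$|A||A\setminus B|/N\le\eta J|A\cup B|^2$. The same final bound holds for $Z_B$.
Thus $\E|D-J|\le2\sqrt{\eta J}$. Together with \eqref{eq:D}, the total error is
at most $(\sqrt8+2)\sqrt{\eta J}\le\varepsilon\sqrt J$.

(3) To compute $\hat p_u^{\,j}$, make one recursive call for the left half and
at most $K$ calls for the right half. Then sparsify a list of at most $K^2$
strings, at a cost of $2^jK^{O(1)}$. The total over all $N$ copies is
$n(K+1)^\ell K^{O(1)}=Q^{O(\log n)}$.

If the source has $m$ states, then by induction $\hat p_u^{\,j}$ depends on $u$
only through its length and its state. Compute one list for each block and each
state, from level $0$ upward, storing with every string the state in which it
ends. Each level costs $mnK^{O(1)}$, and there are $\ell+1\le K$ levels. \qed

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:proofmain}

Pad the strings of $W_{\le n}(L)$ to length $n$ with a new symbol, and let $p$
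be the uniform distribution on the result. Padding preserves Jaccard distance,
so $M(p)$ has the required properties with $\delta=0$. We must replace the random
tables by a short seed, the real operations by finite ones, and the queries by
computations. For the queries we use the following result.

\begin{theorem}[\cite{ACJR} for NFAs, \cite{MdC} for CFGs]\label{thm:count}
Given an NFA or CFG of size $m$, a length $n$, and $0<\xi<1$, a randomized
algorithm running in time $(mn/\xi)^{O(1)}$ estimates the number of strings of
length $n$ in the language within a factor $1\pm\xi$, with probability at least
$1-\xi$.
\end{theorem}

Let $\zeta=\delta/(Cn)$ and $k=\lceil C\log(K/\zeta)\rceil$, where $C$ is a
sufficiently large constant.

\medskip\noindent\textbf{The seed.}
A table entry consists of at most $K+1$ uniform variables, from which the
exponential variables and Poisson points are computed. The proofs above use
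independence between different tables. Within one table they use only the joint
distribution of the entries for two lists at a time, and those lists are
independent of the table. So it is enough that the entries of each table be
$(2K^2+2|\Sigma|+2)$-wise independent.

Generate the first $k$ bits of all the variables in an entry by evaluating a
random polynomial at its key \cite{WC}. For a block $I$ the polynomial has degree
$O(K^2)$, over a binary field whose elements have $O(|I|+Kk)$ bits. The final
race is treated like a block of length $n$. The coefficients of these
polynomials form the seed, which has $nQ^{O(1)}\log(1/\delta)$ bits. For the
analysis, complete every variable with independent lower-order bits. This
defines an exact run to which Theorem~\ref{thm:source} applies.

\medskip\noindent\textbf{The queries.}
We answer each query with a $k$-bit probability vector whose expected squared
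Hellinger error is at most $\zeta^2$, and which gives no mass to impossible
symbols.

For a DFA, tabulate the number of accepted continuations for each state and
position. The recurrence only adds nonnegative numbers, so floating point
arithmetic with $O(k)$ bits is accurate enough.

A regular expression can be converted to an NFA. For an NFA or CFG, the padded
strings with a given prefix have a description of the same kind and of size
$(mn)^{O(1)}$. Test this description for emptiness exactly. If it is nonempty,
apply Theorem~\ref{thm:count} with fresh private coins and with $\xi$ a small
constant multiple of $\zeta^2$, raising the estimate to $1$ if it is smaller.
Normalize over the possible next symbols. Since $H^2\le V$, the error is as
required.

\medskip\noindent\textbf{Rounding.}
Consider one call to a sparsifier on a fixed input list. Outside an event of
probability $\zeta^2/2$, all the uniform variables used are at least
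$(\zeta/K)^{O(1)}$ away from $0$ and $1$, and the normalizing sum is at least
$(1-u_1)^2\ge\zeta^{O(1)}$. The first $k$ bits then determine all times up to a
relative error $2^{-k}(K/\zeta)^{O(1)}$. Since $\sqrt\varphi$ is $K$-Lipschitz,
arithmetic with $O(k)$ bits produces a $k$-bit probability vector with expected
squared Hellinger error at most $\zeta^2$. If the computed normalizing sum is
zero, return any point of the input support. Supports never grow in these
approximations, so the final string always belongs to the language.

Let $E_j^2$ be the largest, over prefixes $u$, of the expected squared Hellinger
distance between the computed and exact versions of $\hat p_u^{\,j}$. By
\eqref{eq:chain} and the independence of the two halves, the corresponding
quantity for $c_u^j$ is at most $2E_{j-1}^2$. Now use Theorem~\ref{thm:sparse},
the bound $\Lambda\le2$, and the triangle inequality. They give
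\[
E_0\le3\zeta,\qquad E_j\le2E_{j-1}+\zeta,
\]
and so $E_\ell=O(n\zeta)$. By convexity the same bound holds for $\bar p$. By
Lemma~\ref{lem:race} and $V\le\sqrt2H$, these errors change the winner with
probability $O(n\zeta)$. Running the race itself with $k$-bit variables changes
the winner with probability $O(\zeta)$. Thus the computed string differs from
the exact one with probability at most $\delta/2$. Applying this to both
languages proves the two probabilistic claims.

\medskip\noindent\textbf{Time.}
With fast field arithmetic, a look-up for block $I$ costs
$|I|(Kk)^{O(1)}$. The operation counts in part 3 of Theorem~\ref{thm:source},
together with the cost of the queries, give both running times. \qed

\section{Indexing and Rounding}\label{sec:uses}

\subsection{Signatures and Search}

The usual applications of MinHash need only its pairwise collision
probabilities, so they now extend to languages. Call $1-J_n$ the
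\textit{similarity} of two languages. Let $T$ be the running time in
Theorem~\ref{thm:main} for the largest description involved, with sufficiently
small constant errors.

\begin{corollary}\label{cor:index}
The following hold for DFAs, NFAs, regular expressions and CFGs.
\begin{enumerate}
\item Fix $\varepsilon>0$. Given a shared seed, each language can be reduced
separately, in time $O(T\log(1/\gamma))$, to a signature of
$O(\varepsilon^{-2}\log(1/\gamma))$ bits. Two signatures determine $J_n$ within
$\varepsilon$ with probability at least $1-\gamma$.
\item Fix $0<s_2<s_1<1$ and $\rho>\log(1/s_1)/\log(1/s_2)$. A collection of $P$
languages can be indexed in time $O(P^{1+\rho}T)$, with queries answered in time
$O(P^\rho T)$. If some stored language has similarity at least $s_1$ to the
query language, then with probability at least $2/3$ the index returns one with
similarity greater than $s_2$.
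\end{enumerate}
\end{corollary}

\begin{proof}
(1) Use a hash with total error $\varepsilon/2$. As in \cite{LK}, map its value
to one bit by a shared pairwise independent function. The bits of two languages
differ with half the probability that their hashes differ. Repeat with
independent seeds and apply Hoeffding's inequality.

(2) Choose $s\in(s_2,s_1)$ and a total error $e$ so small that $s+e<s_1-e$ and
\[
\rho':=\frac{\log(1/(s_1-e))}{\log(1/(s+e))}<\rho.
\]
Pairs with similarity at least $s_1$ collide with probability at least $s_1-e$.
Pairs with similarity at most $s$ collide with probability at most $s+e$. The
construction of Indyk and Motwani \cite{IM} therefore uses $O(P^{\rho'}\log P)$
hash values per language and returns $O(P^{\rho'})$ candidates. After a constant
number of repetitions, with probability at least $5/6$ some candidate has
similarity greater than $s$. Return the candidate with the highest estimated
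similarity, using signatures with accuracy $(s-s_2)/3$ and $\gamma=1/(6P)$.
\end{proof}

\begin{remark}
Suppose the seed also chooses the length bound uniformly from $\{1,\dots,n\}$.
Then two hashes differ with probability within $\varepsilon+\delta$ of
$\frac1n\sum_{i=1}^nJ_i(L_1,L_2)$. For regular languages these averages converge
to the Ces\`aro Jaccard distance of \cite{PYY}. The length needed to approach
that limit depends on the automata, and we do not bound it.
\end{remark}

\subsection{Rounding in High Dimensions}

Theorem~\ref{thm:source} has a consequence even for sources with one state. It
gives the rounding guarantee of \cite{KORW} with an almost linear number of
operations. The map below need not commute with integer translations, so it does
not give their tiling.

\begin{corollary}
There is a random map $F:\mathbb{R}^d\to\mathbb{Z}^d$ such that, for all $x$ and
$y$,
\[
\|F(x)-x\|_\infty<1\qquad\text{and}\qquad
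\Pr[F(x)\ne F(y)]\le4\|x-y\|_2.
\]
It is computed from shared random tables with $d\,2^{O(\sqrt{\log d})}$ real
operations and $d$ evaluations each of the sine and the integer part.
\end{corollary}

\begin{proof}
We may assume $d\ge2$. Let $p_x$ be the product distribution on $\{0,1\}^d$ in
which bit $i$ equals $1$ with probability $\sin^2(\pi x_i/2)$. Apply
Theorem~\ref{thm:source} with $\varepsilon=1/2$. Let $F(x)_i$ be the integer at
distance less than $1$ from $x_i$ whose parity is bit $i$ of $M(p_x)$. Exactly
one such integer exists whenever that value of the bit has positive probability.

In coordinate $i$, the squared Hellinger distance between $p_x$ and $p_y$ is at
most $1-\cos(\pi(x_i-y_i)/2)$. By \eqref{eq:chain},
$H(p_x,p_y)\le\pi\|x-y\|_2/\sqrt8$. Hence
\[
\Pr[M(p_x)\ne M(p_y)]\le\bigl(2\sqrt2+\tfrac12\bigr)H(p_x,p_y)\le4\|x-y\|_2.
\]
If $x$ and $y$ lie in a common closed unit cube of the integer grid, equal
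parities give $F(x)=F(y)$. In general, cut the segment from $x$ to $y$ at the
faces of the grid and add the bounds for the pieces.
\end{proof}

\section{Conclusion and Future Work}\label{sec:conclusion}

MinHash extends, with a small additive error, from explicit sets to the strings
of bounded length in a language. For fixed error it takes almost linear time in
$mn$ on DFAs, and quasi-polynomial time on regular expressions, NFAs and CFGs.
The argument uses the description of a language only to count completions of a
prefix and to share work between prefixes. This is why unrelated descriptions of
similar languages produce the same string.

Three limitations remain. The time for regular expressions is not polynomial in
$n$, because prefixes that reach different sets of states do not share their
lists. The dependence on $1/\varepsilon$ is exponential, and the constants given
here are far too large for practical use. Finally, the error
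$\varepsilon\sqrt{J_n}$ is not a relative error when $J_n$ is very small. It
would also be useful to hash directly for the Ces\`aro Jaccard distance, in time
polynomial in the number of states and with no length parameter.

\begin{thebibliography}{99}

\bibitem{Ahle} T.~D. Ahle, M.~Kapralov, J.~B.~T. Knudsen, R.~Pagh, A.~Velingker,
D.~P. Woodruff and A.~Zandieh. Oblivious sketching of high-degree polynomial
kernels. In \emph{SODA}, 2020.

\bibitem{ACJR} M.~Arenas, L.~A. Croquevielle, R.~Jayaram and C.~Riveros. \#NFA
admits an FPRAS: efficient enumeration, counting, and uniform generation for
logspace classes. \emph{J. ACM}, 68(6), 2021.

\bibitem{Barak} B.~Barak, M.~Hardt, I.~Haviv, A.~Rao, O.~Regev and D.~Steurer.
Rounding parallel repetitions of unique games. In \emph{FOCS}, 2008.

\bibitem{Bavarian} M.~Bavarian, B.~Ghazi, E.~Haramaty, P.~Kamath, R.~L. Rivest
and M.~Sudan. Optimality of correlated sampling strategies. \emph{Theory of
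Computing}, 16, 2020.

\bibitem{BMT} E.~Berlekamp, R.~McEliece and H.~van Tilborg. On the inherent
intractability of certain coding problems. \emph{IEEE Trans. Inform. Theory},
24(3), 1978.

\bibitem{Broder} A.~Z. Broder. On the resemblance and containment of documents.
In \emph{Compression and Complexity of Sequences}, 1997.

\bibitem{Bun} M.~Bun, M.~Gaboardi, M.~Hopkins, R.~Impagliazzo, R.~Lei,
T.~Pitassi, S.~Sivakumar and J.~Sorrell. Stability is stable: connections
between replicability, privacy, and adaptive generalization. In \emph{STOC},
2023.

\bibitem{CGR} C.-Y. Chan, M.~Garofalakis and R.~Rastogi. RE-tree: an efficient
index structure for regular expressions. \emph{VLDB J.}, 12(2), 2003.

\bibitem{Cui} C.~Cui, Z.~Dang, T.~R. Fischer and O.~H. Ibarra. Similarity in
languages and programs. \emph{Theoret. Comput. Sci.}, 498, 2013.

\bibitem{DMS} M.~Daliri, C.~Musco and A.~T. Suresh. Coupling without
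communication and drafter-invariant speculative decoding. arXiv:2408.07978,
2024.

\bibitem{DLT} N.~Duffield, C.~Lund and M.~Thorup. Priority sampling for
estimation of arbitrary subset sums. \emph{J. ACM}, 54(6), 2007.

\bibitem{FM} D.~Fisman and G.~Meirom. Asymptotic Hausdorff and language
similarity. In \emph{ICALP}, 2026. arXiv:2605.09668.

\bibitem{Holenstein} T.~Holenstein. Parallel repetition: simplification and the
no-signaling case. \emph{Theory of Computing}, 5, 2009.

\bibitem{Hopkins} M.~Hopkins, R.~Impagliazzo, D.~Kane, S.~Liu and C.~Ye.
Replicability in high dimensional statistics. In \emph{FOCS}, 2024.

\bibitem{IM} P.~Indyk and R.~Motwani. Approximate nearest neighbors: towards
removing the curse of dimensionality. In \emph{STOC}, 1998.

\bibitem{KORW} G.~Kindler, R.~O'Donnell, A.~Rao and A.~Wigderson. Spherical
cubes and rounding in high dimensions. In \emph{FOCS}, 2008.

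\bibitem{Kingman} J.~F.~C. Kingman. \emph{Poisson Processes}. Oxford University
Press, 1993.

\bibitem{KT} J.~Kleinberg and \'E.~Tardos. Approximation algorithms for
classification problems with pairwise relationships: metric labeling and Markov
random fields. \emph{J. ACM}, 49(5), 2002.

\bibitem{LK} P.~Li and A.~C. K\"onig. $b$-bit minwise hashing. In \emph{WWW},
2010.

\bibitem{Lindsten} F.~Lindsten, A.~M. Johansen, C.~A. Naesseth, B.~Kirkpatrick,
T.~B. Sch\"on, J.~A.~D. Aston and A.~Bouchard-C\^ot\'e. Divide-and-conquer with
sequential Monte Carlo. \emph{J. Comput. Graph. Statist.}, 26(2), 2017.

\bibitem{MS} L.~Ma and E.~Solomonik. Cost-efficient Gaussian tensor network
embeddings for tensor-structured inputs. In \emph{NeurIPS}, 2022.

\bibitem{MdC} K.~S. Meel and A.~de Colnet. \#CFG and \#DNNF admit FPRAS.
arXiv:2406.18224, 2024.

\bibitem{MJ} R.~Moulton and Y.~Jiang. Maximally consistent sampling and the
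Jaccard index of probability distributions. In \emph{ICDM}, 2018.

\bibitem{PYY} A.~J. Parker, K.~B. Yancey and M.~P. Yancey. Regular language
distance and entropy. arXiv:1602.07715, 2016.

\bibitem{Pavan} A.~Pavan, N.~V. Vinodchandran, A.~Bhattacharyya and K.~S. Meel.
Model counting meets $F_0$ estimation. In \emph{PODS}, 2021.

\bibitem{Raz} R.~Raz. A counterexample to strong parallel repetition. In
\emph{FOCS}, 2008.

\bibitem{WC} M.~N. Wegman and J.~L. Carter. New hash functions and their use in
authentication and set equality. \emph{J. Comput. System Sci.}, 22(3), 1981.

\end{thebibliography}

\end{document}
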